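# Tight Query Bounds for Testing Circuit Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that testing whether a Boolean function has an unbounded fan-in circuit with $s$ gates takes
$$\Theta\!\left(\frac{s^2}{\epsilon\log(1/\epsilon)}\right)$$
queries. This holds under the uniform distribution, for $2^{-\sqrt s}\le\epsilon\le1/16$ and at least $3\log s+\log(1/\epsilon)$ variables. For branching programs and fan-in-two circuits the answer is $\Theta(s\log s/(\epsilon\log(1/\epsilon)))$, provided that $\epsilon$ is also at least inverse polynomial in $s$. In that range we determine the complexity of testing formula size up to a factor of $O(\log s)$.

The lower bounds show that the quadratic dependence on $s$ in the circuit tester of Chakraborty, García-Soriano and Matsliah [CGM11] is necessary. They rest on a family of functions whose independence is proportional to the description length of the circuits that compute it. The upper bounds use the sample extractor of [CGM11], but choose which samples to label. This replaces the factor $1/\epsilon^2$ in their general tester by $1/(\epsilon\log(1/\epsilon))$, which is optimal.

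**Keywords:** property testing, implicit learning, sample extractors, bounded independence

## 1 Introduction

Consider the task of deciding, from queries to $f:\{0,1\}^n\to\{0,1\}$, whether $f$ has a circuit of size $s$ or is $\epsilon$-far from every such circuit. The best testers for this task follow the implicit learning method of Diakonikolas et al. [DLM+07]. A small circuit is close to a junta, and the tester learns that junta up to the names of its variables. Chakraborty, García-Soriano and Matsliah [CGM11] built a sample extractor that supplies the learner with one example per query. They obtained testers making $\widetilde O(s^2/\epsilon^2)$ queries for unbounded fan-in circuits, and $\widetilde O(s/\epsilon^2)$ queries for formulas and branching programs. Bshouty [Bsh20] later reduced these bounds to $\widetilde O(s^2/\epsilon)$ and $\widetilde O(s/\epsilon)$.

The factor $s^2$ is the number of bits needed to describe a circuit. A learner has to pay for these bits. It is less clear that a tester does, since it outputs only a verdict.

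The known lower bounds leave this open. The bound in [CGM11] is $s^{\Omega(1)}$, with an unspecified exponent, for all three classes. A second approach uses the hardness of testing parities of $k$ variables [BBM12], for which Sağlam [Sağ18] proved an $\Omega(k\log k)$ bound. Bshouty [Bsh20] invokes it for the near-optimality in $s$ of his testers for branching programs and formulas, and we claim no novelty for branching programs at constant $\epsilon$. However, a circuit of size $s$ computes parities of only $O(s)$ variables, and a De Morgan formula of size $s$ computes parities of only $\sqrt s$ variables (see [Juk12]). As for the distance parameter, the only lower bound we know of for these classes is the general $\Omega(1/\epsilon)$ [BG22]. Bshouty and Haddad [BH26] show that it is attained once $\epsilon$ is small enough in terms of $s$.

We prove that a tester must pay for every bit of the description, and we find the price of a bit: $\Theta(1/(\epsilon\log(1/\epsilon)))$ queries.

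Like the lower bound in [CGM11], ours starts from a $w$-wise independent family inside the class. The family used there consists of polynomials over a finite field, and the evaluating circuit spends gates on each coefficient. A circuit with $s$ gates holds $s^2$ bits only if it stores them in its wiring, which it can do when they form a lookup table. We therefore use the sum of nine table lookups, and obtain $\Omega(s^2)$-wise independence from $s$ gates. To get the dependence on $\epsilon$, we hide each value of the resulting function among about $1/\epsilon$ inputs. Storing a hidden value takes about $\log(1/\epsilon)$ bits, and finding it takes about $1/\epsilon$ queries.

The resulting factor $\log(1/\epsilon)$ is not a loss in the analysis. The extractor of [CGM11] knows the point of a sample before it spends a query on the label. A learner that uses this freedom saves the same factor, for every class.

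**Organization.** Section 2 fixes the models, and Section 3 states the results. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Two routine constructions are left to the Appendix.

## 2 Notation

Logarithms are to base two, except for $\ln$. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$, and $[E]$ for the indicator of a condition $E$. An *$\epsilon$-tester* for a class accepts its members, and rejects functions at distance at least $\epsilon$ from it, each with probability at least $2/3$. Testers may be adaptive unless we say otherwise.

We consider five models. Constants are free in all of them, so fixing variables never increases size.

- A *circuit* has AND and OR gates of unbounded fan-in. The inputs of a gate are variables or earlier gates, possibly negated. Its size is the number of gates.
- A *formula* is a circuit in which each gate feeds at most one gate. Its size is again the number of gates.
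- A *branching program* has size equal to its number of internal nodes.
- A *fan-in-two circuit* has size equal to its number of gates.
- A *De Morgan formula* has size equal to its number of leaves.

A random function $P:U\to\{0,1\}^\ell$ is *$w$-wise independent* if its values at any set of at most $w$ points are independent and uniform. For $U=\{0,1\}^m$, the *graph* of $P$ is the Boolean function
$$f_P(u,y)=[\,y=P(u)\,],\qquad u\in\{0,1\}^m,\ y\in\{0,1\}^\ell.$$
The inputs with a given $u$ form *row* $u$.

Let $\mathcal S$ be a set of functions on $\{0,1\}^k$, and let $n\ge k$. A *copy* of $g\in\mathcal S$ is a function $g(x_{i_1},\dots,x_{i_k})$ with distinct indices. We write $\mathrm{distiso}(f,\mathcal S)$ for the distance from $f$ to the nearest copy of a member of $\mathcal S$. A *core* of a $k$-junta is a function on $\{0,1\}^k$ of which the junta is a copy.

## 3 Results

### 3.1 Lower bounds

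Fix a constant $C\ge1$. To each model we attach a function $\Lambda(s)$ and a range of distances.

| Model | $\Lambda(s)$ | Range |
|---|---|---|
| circuits | $s^2$ | $2^{-\sqrt s}\le\epsilon\le1/16$ |
| branching programs, fan-in-two circuits | $s\log s$ | $2^{-\sqrt s}\le\epsilon\le1/16$ |
| formulas | $s\log s$ | $s^{-C}\le\epsilon\le1/16$ |
| De Morgan formulas | $s\log\log s$ | $s^{-C}\le\epsilon\le1/16$ |

**Theorem 1.** *Fix one of the models and a constant $K\ge1$. Let $s$ be sufficiently large, let $\epsilon$ be in the stated range, and let $n\ge3\log s+\log(1/\epsilon)$. Suppose that an algorithm accepts the functions of size at most $s$, and rejects those that are $\epsilon$-far from all functions of size at most $Ks$, each with probability at least $2/3$. Then it makes*
$$\Omega\!\left(\frac{\Lambda(s)}{\epsilon\log(1/\epsilon)}\right)$$
*queries. If it is non-adaptive, it makes $\Omega(\Lambda(s)/\epsilon)$ queries. The implied constants depend only on $K$ and $C$.*

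The case $K=1$ is ordinary testing. Taking $\epsilon=2^{-\sqrt s}$ shows that a bound of the form $O(\psi(s)+1/\epsilon)$, as in [BH26], requires $\psi(s)=2^{\Omega(\sqrt s)}$ for circuits and for branching programs.

### 3.2 Upper bounds

Let $\theta_1(k,\epsilon)=(\epsilon/2400)^6/(10^{26}k^{10})$ be the tolerance parameter of [CGM11], and put $\theta(k,\epsilon)=\theta_1(k,\epsilon/50)$.

**Theorem 2.** *Let $0<\epsilon\le1/16$, and let $\mathcal S$ be a nonempty set of Boolean functions on $\{0,1\}^k$ that is closed under permuting variables. There is an algorithm that makes*
$$O\!\left(\frac k\epsilon+k\log k+\frac{\log|\mathcal S|}{\epsilon\log(1/\epsilon)}\right)$$
*queries to $f$, accepts if $\mathrm{distiso}(f,\mathcal S)\le\theta(k,\epsilon)$, and rejects if $\mathrm{distiso}(f,\mathcal S)\ge\epsilon$, each with probability at least $7/10$.*

The last term is $\log|\mathcal S|/\epsilon^2$ in [CGM11] and $\widetilde O(\log|\mathcal S|/\epsilon)$ in [Bsh20]. Combining the two theorems gives the following.

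**Corollary 1.** *Let $s$ be sufficiently large, $\epsilon\le1/16$ and $n\ge3\log s+\log(1/\epsilon)$. Write $Q=1/(\epsilon\log(1/\epsilon))$. The query complexity of $\epsilon$-testing size at most $s$ is bounded as follows.*

| Model | Condition | Lower bound | Upper bound |
|---|---|---|---|
| circuits | $\epsilon\ge2^{-\sqrt s}$ | $\Omega(Qs^2)$ | $O(Qs^2)$ |
| branching programs, fan-in-two circuits | $\epsilon\ge s^{-C}$ | $\Omega(Qs\log s)$ | $O(Qs\log s)$ |
| formulas | $\epsilon\ge s^{-C}$ | $\Omega(Qs\log s)$ | $O(Qs\log^2s)$ |
| De Morgan formulas | $\epsilon\ge s^{-C}$ | $\Omega(Qs\log\log s)$ | $O(Qs\log s)$ |

The first row shows that the last term of Theorem 2 cannot be improved in general. A logarithmic gap remains for formulas. We do not address the other classes of [CGM11], such as DNFs and decision trees.

## 4 Proof of Theorem 1

### 4.1 Overview

Both kinds of input are graphs $f_P$, where $P$ has $M$ rows and $\ell\approx\log(1/\epsilon)$ output bits. We take $\ell M$ to be a large constant times $\Lambda(s)$. When $P$ is uniformly random, a counting argument then shows that $f_P$ is far from the class.

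In the other case, $P$ is a sum of lookups in nine random tables. Each table has only $\gamma M$ entries, for a small constant $\gamma$, which brings the size of $f_P$ below $s$. Nevertheless, $P$ is $\Omega(M)$-wise independent. The table addresses come from non-explicit maps. We can afford these maps because each reads only a third of the bits of $u$.

A tester with $\Theta(M2^\ell)$ queries may visit every row, so bounded independence does not fool it outright. We show that it still learns little, because most of its queries merely exclude one value in one row.

### 4.2 Main lemmas and proof of Theorem 1

**Lemma 1.** *There is an absolute constant $c$ with the following property. Let $\gamma$ be a negative power of two, $R=2^r$ and $M=R^3$. Suppose that $r\ge2$, $\gamma R\ge1$ and $1\le\ell\le\gamma M$. There is a $\lfloor10^{-6}\gamma^9M\rfloor$-wise independent random function $P:\{0,1\}^{3r}\to\{0,1\}^\ell$ whose graph always has*

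1. *a circuit of size at most $c\,(\sqrt{\gamma\ell M}+R+\ell)$;*
2. *a branching program, a fan-in-two circuit and a formula, each of size at most $c\,\ell\,(\gamma M/r+Rr)$;*
3. *a De Morgan formula of size at most $c\,\ell\,(\gamma M/\log r+Rr)$.*

**Lemma 2.** *Let $P:\{0,1\}^m\to\{0,1\}^\ell$ be $w$-wise independent, with $w\ge1$, and let $P'$ be uniformly random. For any algorithm making at most $w2^\ell/200$ queries, the probabilities of accepting $f_P$ and $f_{P'}$ differ by at most $1/25+2^{-w}$.*

*Proof (of Theorem 1).* Put $\ell=\lfloor\log(1/\epsilon)\rfloor-2$ and $\Lambda=\Lambda(s)$. Then
$$2\le\ell\le\sqrt s,\qquad \epsilon\le2^{-\ell-2}<2\epsilon.$$

Our functions will use $n_0\le3\log s+\ell$ variables and ignore the rest. The extra variables do not change the distance to the class, since an approximating function can be restricted to their best setting. We therefore work on $n_0$ variables.

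The logarithm of the number of functions of size at most $t$ on $n_0$ variables is

- $O(t(t+n_0))$ for circuits;
- $O(t\log(t+n_0))$ for branching programs and fan-in-two circuits;
- $O(tn_0)$ for formulas;
- $O(t\log n_0)$ for De Morgan formulas.

For the last two bounds, note that the shape of the tree takes $O(t)$ bits to specify. In those two cases the range of $\epsilon$ gives $n_0=O(\log s)$. Hence in every case there are at most $2^{A\Lambda}$ functions of size at most $Ks$, where $A\ge1$ depends only on $K$ and $C$.

Choose $R=2^r$ so that $M=R^3$ satisfies
$$8A\Lambda\le\ell M<64A\Lambda .$$
For large $s$ we have $\sqrt s\le M\le s^3$. Thus $r=\Theta(\log s)$, and $n_0=3r+\ell$ is as promised.

*Functions in the class.* Take $P$ from Lemma 1, with a constant $\gamma$. For circuits, the size bound is at most $c\sqrt{64A\gamma}\,s+o(s)$. In the other models it is $O(A\gamma s)+o(s)$, because
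$$\ell Rr=\ell^{2/3}(\ell M)^{1/3}r=o(s).$$
Fix $\gamma$ small enough, depending only on $A$, that the size is at most $s$ for large $s$. Then $P$ is $w$-wise independent with $w=\Omega(\Lambda/\ell)$.

*Functions far from the class.* Let $P'$ be uniformly random, and fix a function $g$. On each row, $g$ coincides with $f_{P'}$ with probability at most $2^{-\ell}$, independently of the other rows. The probability that they coincide on at least $3M/4$ rows is therefore at most
$$2^M2^{-3\ell M/4}\le2^{-\ell M/4}\le2^{-2A\Lambda}.$$
Otherwise they differ on more than $M/4$ of the $M2^\ell$ inputs, and so $\mathrm{dist}(f_{P'},g)>\epsilon$. By the union bound, $f_{P'}$ is $\epsilon$-far from size $Ks$ with probability $1-o(1)$.

The algorithm must therefore distinguish $f_P$ from $f_{P'}$ with advantage $1/3-o(1)$. By Lemma 2, it makes more than $w2^\ell/200=\Omega(\Lambda/(\epsilon\log(1/\epsilon)))$ queries.

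*Non-adaptive algorithms.* Now choose $16A\Lambda\le M<128A\Lambda$, and apply Lemma 1 with one output bit. Keep $\ell$ as above, pick $y^*\in\{0,1\}^\ell$ uniformly, and consider the function
$$P(u)\wedge[y=y^*].$$
Since $P(u)=f_P(u,1)$, and the conjunction adds $O(\ell)$ to the size, this function has size at most $s$ for a small constant $\gamma$. The independence is now $w=\Omega(\Lambda)$.

Suppose that $P$ is replaced by a uniform $P'$. By Hoeffding's inequality, a fixed $g(\cdot,y^*)$ agrees with $P'$ on at least $3M/4$ points with probability at most $e^{-M/8}\le2^{-2A\Lambda}$. So the function is again $\epsilon$-far with probability $1-o(1)$.

Fix any set of at most $w2^\ell/20$ queries. By Markov's inequality, with probability at least $19/20$ no more than $w$ of them have $y=y^*$. In that case the answers have the same distribution under $P$ and $P'$. Hence $\Omega(w2^\ell)=\Omega(\Lambda/\epsilon)$ queries are needed. □

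### 4.3 Proof of Lemma 1

Obtaining high independence by adding up table entries is an idea of Siegel [Sie04]. Our addresses are the parity checks of the threefold product of a low-density parity-check code [Gal62]. Product constructions were used to shorten the description of such hash functions in [CPT15]. The point here is that the tables dominate the cost in all five models, with a constant that does not depend on $\gamma$.

We need two auxiliary facts.

**Lemma 3.** *Let $\gamma R$ be a positive integer, and let $\delta=\gamma^3/100$. There are maps $h_1,h_2,h_3:\{1,\dots,R\}\to\{1,\dots,\gamma R\}$ such that, on every nonempty set of at most $\delta R$ points, some $h_j$ takes some value an odd number of times.*

**Lemma 4.**

1. *If $\ell\le2^p$, every function $\{0,1\}^p\to\{0,1\}^\ell$ has a circuit of size $O(\sqrt{\ell2^p})$.*
2. *Every Boolean function of $p\ge2$ variables has a branching program, a fan-in-two circuit and a formula of size $O(2^p/p)$, and a De Morgan formula of size $O(2^p/\log p)$.*

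See Appendices A and B, respectively.

*The construction.* Split $u\in\{0,1\}^{3r}$ into three $r$-bit blocks $u_1,u_2,u_3$, and write $u_{-i}$ for the two blocks other than $u_i$. For $i,j\in\{1,2,3\}$, let $T_{ij}$ be an independent, uniformly random table with $\gamma R\cdot R^2$ entries in $\{0,1\}^\ell$. Define
$$P(u)=\bigoplus_{i=1}^3\bigoplus_{j=1}^3T_{ij}\bigl(h_j(u_i),\,u_{-i}\bigr).$$

*Independence.* Different output bits use independent randomness, so we may assume $\ell=1$. Each $P(u)$ is then a linear form over $\mathbb F_2$ in the table entries. It suffices to show that, if the forms indexed by a nonempty set $X$ sum to zero, then $|X|>(\delta R)^3=10^{-6}\gamma^9M$.

A *line in direction $i$* is obtained by fixing $u_{-i}$. The coefficient of $T_{ij}(\alpha,v)$ in the sum is the parity of the number of points of $X$ on the line $u_{-i}=v$ that satisfy $h_j(u_i)=\alpha$. All these coefficients vanish. By Lemma 3, every line that meets $X$ contains more than $\delta R$ points of $X$.

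Start from a point of $X$. Its line in direction 1 contains more than $\delta R$ points of $X$. The lines in direction 2 through these points are disjoint, and together contain more than $(\delta R)^2$ points of $X$. Repeating the step in direction 3 gives $|X|>(\delta R)^3$.

*Circuits.* The bits of $h_j(u_i)$ can be computed with one AND gate for each value of $u_i$ and one OR gate for each output bit. This takes $O(R)$ gates. Each table takes $O(\sqrt{\gamma\ell M})$ gates by Lemma 4. Adding the nine entries and comparing the result with $y$ takes $O(\ell)$ more.

*The other models.* Let $T$ be one output bit of $T_{ij}$. Then
$$T(h_j(u_i),u_{-i})=\bigvee_{\alpha}\Bigl([h_j(u_i)=\alpha]\wedge T(\alpha,u_{-i})\Bigr).$$
Written as DNFs, the conditions $[h_j(u_i)=\alpha]$ contain $R$ terms of length $r$ in total. For a branching program, we instead read $u_i$ with a decision tree and send each leaf to the program for the appropriate $\alpha$.

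Each of the $\gamma R$ functions $T(\alpha,\cdot)$ has $2r$ variables. By Lemma 4, one bit of one lookup thus costs $O(\gamma M/r+Rr)$, or $O(\gamma M/\log r+Rr)$ for De Morgan formulas.

Checking one bit of the equation $y=P(u)$ is a fixed function of nine such bits and one variable. It multiplies the cost by an absolute constant. The conjunction of the $\ell$ checks gives the stated bounds. □

### 4.4 Proof of Lemma 2

We may assume that the algorithm is deterministic and never repeats a query. Let $q$ be its number of queries, and put $\mu=q/2^\ell\le w/200$.

We give the algorithm extra information. When a query in row $u$ is answered 1, or when half of that row has been queried, we *open* the row by revealing its hidden value. The algorithm makes no further queries in an open row.

Under $P'$, a query in an unopened row is answered 1 with conditional probability at most $2/2^\ell$. At most $2\mu$ rows can be half queried. Hence the expected number of open rows is at most $4\mu\le w/50$. By Markov's inequality, more than $w/2$ rows are opened with probability at most $1/25$.

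Fix a transcript whose set $O$ of open rows satisfies $|O|\le w/2$. This transcript occurs exactly when

- the hidden function takes prescribed values on $O$; and
- for every $u\notin O$, its value avoids the set $N_u$ of strings queried in row $u$.

Let $p_u=|N_u|/2^\ell$. Then $p_u<1/2$ and $\sum_{u\notin O}p_u\le\mu$.

The first condition has the same probability under $P$ and $P'$. Given that condition, the second has probability
$$\prod_{u\notin O}(1-p_u)\ge4^{-\mu}\ge4^{-w/200}$$
under $P'$. Under $P$, the values outside $O$ remain $j$-wise independent, where $j=\lceil w/2\rceil$.

We compare the two conditional probabilities by truncated inclusion–exclusion, as in [EGL+98]. By the Bonferroni inequalities, each lies between the partial sums of orders $j-1$ and $j$. These sums are the same under $P$ and $P'$, and the gap between them is
$$\sum_{|J|=j}\ \prod_{u\in J}p_u\le\frac{\mu^j}{j!}\le\Bigl(\frac{e\mu}{j}\Bigr)^j\le\Bigl(\frac e{100}\Bigr)^{w/2}.$$
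Since $(e/100)^{w/2}\,4^{w/200}\le2^{-w}$, the probability of the transcript under $P$ is at least $1-2^{-w}$ times its probability under $P'$.

The remaining transcripts have total probability at most $1/25$ under $P'$. The total variation distance between the two distributions of transcripts is therefore at most $1/25+2^{-w}$. □

## 5 Upper bounds

### 5.1 Samplers with optional labels

**Definition 1.** A *selective sampler* produces independent, identically distributed pairs $(x,a)\in\{0,1\}^k\times\{0,1\}$ with $x$ uniform. It shows $x$ for free, and reveals the label $a$ on request at a cost of at most one query. We write $\mathrm{err}(g)=\Pr[g(x)\ne a]$.

**Lemma 5 ([CGM11, Lemma 2]).** *Let $f^*$ be a $k$-junta closest to $f$. There is a procedure that makes $O(k/\epsilon'+k\log k)$ queries to $f$, and then either rejects or returns a selective sampler. With probability at least $4/5$, all of the following hold:*

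- *if $\mathrm{dist}(f,f^*)\le\theta_1(k,\epsilon')$, it does not reject;*
- *if $\mathrm{dist}(f,f^*)>\epsilon'/2400$, it rejects;*
- *if it does not reject, then $\mathrm{err}(g_0)\le\epsilon'/100$ for some core $g_0$ of $f^*$.*

The statement in [CGM11] charges one query for every sample, but the sampler built there is selective. It draws a string $y$, extracts $x$ from $y$, and uses $f(y)$ only as the label (their Definition 4). The subsequent correction to the distribution of $x$ does not look at the label (their Lemma 3). The query can therefore be postponed until the label is requested.

**Lemma 6.** *Let $\epsilon\le1/16$. Given a selective sampler and a nonempty set $\mathcal S$, an algorithm can request*
$$O\!\left(\frac1\epsilon+\frac{\log|\mathcal S|}{\epsilon\log(1/\epsilon)}\right)$$
*labels and distinguish, with probability at least $9/10$, between $\min_{g\in\mathcal S}\mathrm{err}(g)\le\epsilon/2560$ and $\min_{g\in\mathcal S}\mathrm{err}(g)\ge3\epsilon/4$.*

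The algorithm is a variant of weighted majority [LW94]. A label that contradicts a nearly unanimous vote is worth $\Omega(\log(1/\epsilon))$ bits, while the points where the vote is divided can be sampled directly. A similar dichotomy saves a logarithmic factor in exact learning with membership queries [Heg95]. Here it must also withstand the noise of the sampler.

*Proof.* Put $\lambda=\sqrt\epsilon$, $L=\ln(1/\lambda)\ge2\ln2$ and $\eta=\epsilon/2560$. The algorithm maintains a distribution $\pi$ on $\mathcal S$, which is initially uniform. Given $\pi$, define
$$\rho(x,a)=\pi\{g:g(x)\ne a\},\qquad B=\{x:\lambda\le\rho(x,0)\le1-\lambda\}.$$
Let $\mu$ be the density of $B$, and let $v$ be the majority vote of $\pi$, with ties broken arbitrarily. A *$\beta$-update* on $(x,a)$ multiplies $\pi(g)$ by $\beta$ whenever $g(x)\ne a$, and then renormalizes.

The algorithm runs for $T=\lceil2560(1+\ln|\mathcal S|)/(L\epsilon)\rceil$ rounds. In each round it performs one of the following two steps, chosen by a fair coin.

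1. With probability $\min(1,L\mu)$, draw samples until $x\in B$, request that label, and make a $\frac12$-update.
2. Draw one sample and request its label. If $\rho(x,a)>1-\lambda$, make a $\lambda$-update.

It then picks a uniformly random round, and finds a function $\hat g\in\mathcal S$ closest to the vote $v$ at the start of that round. Finally, it estimates $\mathrm{err}(\hat g)$ from $O(1/\epsilon)$ fresh labels, and accepts if the estimate is below $\epsilon/2$.

By Chernoff bounds, this last check separates error at most $\epsilon/3$ from error at least $3\epsilon/4$ with probability at least $19/20$. This settles the second case of the lemma.

Now suppose that $\mathrm{err}(g^*)\le\eta$ for some $g^*\in\mathcal S$. The potential $\Phi=\ln(1/\pi(g^*))$ starts at $\ln|\mathcal S|$ and is never negative. A $\beta$-update decreases it by
$$-\ln\bigl(1-(1-\beta)\rho(x,a)\bigr)-\ln(1/\beta)\,[g^*(x)\ne a].\tag{1}$$
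Condition on $\pi$ at the start of a round. Write $\mathrm{err}(v)=e_{\rm in}+e_{\rm out}$, where the two terms account for errors inside and outside $B$.

*Step 1.* For $\beta=1/2$, expression (1) is at least $\rho(x,a)/2-[g^*(x)\ne a]$. Let $\kappa=\min(1/\mu,L)$, with $\kappa=L$ if $\mu=0$. The expected decrease is at least
$$\frac\kappa2\,\mathbb E\bigl[\rho(x,a)\,[x\in B]\bigr]-L\eta .$$
If $\kappa=L$, the first term is at least $Le_{\rm in}/4$, because $\rho\ge1/2$ whenever $v$ errs. If $\kappa=1/\mu$, it is at least $\lambda/2$, because $\rho\ge\lambda$ on $B$. Moreover, $\lambda/2\ge L\epsilon/32$. Hence the expected decrease is at least
$$L\min(e_{\rm in}/4,\ \epsilon/32)-L\eta.$$

*Step 2.* If $v$ errs at a point outside $B$, then $\rho(x,a)>1-\lambda$, and an update is made. The first term of (1) is then at least $\ln(1/(2\lambda))\ge L/2$. The expected decrease is therefore at least $Le_{\rm out}/2-L\eta$.

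Call the round *bad* if $\mathrm{err}(v)>\epsilon/8$. Averaging the two steps, the expected decrease in a round is at least
$$\frac{L\epsilon}{64}\,[\text{the round is bad}]-L\eta .$$
The total decrease is at most $\ln|\mathcal S|$. A uniformly random round is thus bad with probability at most
$$\frac{64\ln|\mathcal S|}{TL\epsilon}+\frac{64\eta}{\epsilon}\le\frac1{20}.$$

If the chosen round is not bad, then $\mathrm{dist}(\hat g,v)\le\mathrm{dist}(g^*,v)\le\epsilon/8+\eta$. Hence $\mathrm{err}(\hat g)\le\epsilon/4+\eta<\epsilon/3$. The algorithm therefore accepts with probability at least $9/10$. □

### 5.2 Proof of Theorem 2

Run the procedure of Lemma 5 with $\epsilon'=\epsilon/50$. If it does not reject, apply Lemma 6 to the resulting sampler. The query bound is immediate. It remains to check that, when the conclusions of Lemma 5 hold, we are in the correct case of Lemma 6. The success probability is then at least $4/5-1/10$.

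Suppose that $f$ is $\theta$-close to a copy $g'$ of a member of $\mathcal S$, where $\theta=\theta(k,\epsilon)$. Then the procedure does not reject, and $\mathrm{dist}(f^*,g')\le2\theta$.

Both $f^*$ and $g'$ are functions of $k$ designated variables. Rename the unshared variables of $g'$ as the unshared variables of $f^*$. This at most doubles their distance. To see this, fix the shared variables, and let $p,p'$ be the means of the two restricted functions. Complementing both if necessary, assume $p+p'\le1$. Their distance was $p+p'-2pp'\ge(p+p')/2$ before the renaming, and is at most $p+p'$ afterwards.

Since $\mathcal S$ is closed under permutations, one of its members is $4\theta$-close to $g_0$. That member has error at most $4\theta+\epsilon/5000\le\epsilon/2560$.

Suppose instead that $\mathrm{distiso}(f,\mathcal S)\ge\epsilon$ and that the procedure does not reject. Then every $g\in\mathcal S$ satisfies
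$$\mathrm{err}(g)\ge\mathrm{dist}(g,g_0)-\frac{\epsilon'}{100}\ge\epsilon-\frac{\epsilon'}{2400}-\frac{\epsilon'}{100}\ge\frac{3\epsilon}4 .\qquad□$$

### 5.3 Proof of Corollary 1

The lower bounds are Theorem 1 with $K=1$. For the upper bounds we apply Theorem 2, adding dummy variables if $n<k$. Note that $Q\ge1$.

A branching program, fan-in-two circuit or De Morgan formula of size $s$ reads at most $k=2s$ variables. Let $\mathcal S$ consist of the functions of size at most $s$ on $k$ variables, so that $\log|\mathcal S|=O(s\log s)$. Theorem 2 gives $O(s/\epsilon+Qs\log s)$ queries. This is $O(Qs\log s)$ when $\epsilon\ge s^{-C}$.

For circuits and formulas we use the truncation argument of [DLM+07]. Choose $b=O(\log(s/\epsilon))$ such that $s2^{-b}\le\theta(sb,\epsilon)$, and put $k=sb$. A gate with more than $b$ distinct literals among its inputs takes a fixed value on all but a $2^{-b}$ fraction of inputs. Replacing every such gate by that value changes the function on at most a $\theta(k,\epsilon)$ fraction of inputs, and leaves at most $k$ variables.

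Let $\mathcal S$ consist of the functions on $k$ variables that have size at most $s$ with at most $b$ literals per gate. Every member of the class is $\theta(k,\epsilon)$-close to a copy of a member of $\mathcal S$, and all such copies lie in the class. So Theorem 2 gives a tester.

For circuits with $\log(1/\epsilon)\le\sqrt s$, we have
$$\log|\mathcal S|=O(s^2+k\log k)=O(s^2),\qquad k\log(1/\epsilon)=O(s^2).$$
All three terms of Theorem 2 are then $O(Qs^2)$.

For formulas with $\epsilon\ge s^{-C}$, we have $k=O(s\log s)$ and $\log|\mathcal S|=O(k\log k)$. All three terms are then $O(Qs\log^2s)$. □

## Appendix

### A Proof of Lemma 3

Choose the three maps independently and uniformly, and fix a set of $t$ points. If $h_j$ takes every value an even number of times on this set, then the set has a perfect matching in which matched points have equal values. There are at most $t^{t/2}$ matchings, and each has this property with probability $(\gamma R)^{-t/2}$. The probability that the lemma fails is therefore at most
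$$\sum_{1\le t\le\delta R}\Bigl(\frac{eR}t\Bigr)^t\Bigl(\frac t{\gamma R}\Bigr)^{3t/2}
=\sum_{1\le t\le\delta R}\Bigl(e\sqrt{\frac{t}{\gamma^3R}}\Bigr)^t
\le\sum_{t\ge1}\Bigl(\frac e{10}\Bigr)^t<1.\qquad□$$

### B Proof of Lemma 4

**Item 1.** This is the multi-output form of the classical $O(2^{p/2})$ bound (see [Dan96]). Split the input as $(z,z')$, where $z'$ has $p'=\lfloor(p-\log\ell)/2\rfloor$ bits. Compute all the conditions $[z=\alpha]$ and $[z'=\alpha']$, using one AND gate each. The $i$-th output bit of the function $T$ is
$$\bigvee_{\alpha'}\Bigl([z'=\alpha']\wedge\bigvee_{\alpha:\ T_i(\alpha,\alpha')=1}[z=\alpha]\Bigr).$$
The total number of gates is $O(2^{p-p'}+\ell2^{p'})=O(\sqrt{\ell2^p})$.

**Item 2.** For branching programs, fan-in-two circuits and De Morgan formulas, these are the classical upper bounds on the size of an arbitrary function; see [Weg87, Juk12]. For formulas measured in gates, we use Lupanov's partition of the cube into spheres.

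Let $p'$ be a power of two with $p/4<p'\le p/2$, and split the input as $(z,z')$, where now $z$ has $p'$ bits. Index the coordinates of $z$ by the vectors of $\mathbb F_2^{\log p'}$. Call a string a *center* if the indices of its ones sum to zero. Every $z$ has exactly one center as a neighbor. So the neighborhoods $N(\zeta)$ of the $2^{p'}/p'$ centers $\zeta$ partition $\{0,1\}^{p'}$.

On $N(\zeta)$, every Boolean function of $z$ is an OR of literals $[z_i\ne\zeta_i]$. Hence, for suitable index sets $I(\zeta,\alpha)$,
$$T(z,z')=\bigvee_\zeta\Bigl([z\in N(\zeta)]\wedge\bigvee_{\alpha}\Bigl([z'=\alpha]\wedge\bigvee_{i\in I(\zeta,\alpha)}[z_i\ne\zeta_i]\Bigr)\Bigr).$$
The condition $[z\in N(\zeta)]$ is a DNF with $p'$ terms, and each pair $(\zeta,\alpha)$ needs two gates. The total is $O(2^{p'}+2^p/p')=O(2^p/p)$. □
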